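\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Dc}{\overline{\mathbb{D}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
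\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\im}{Im}

\title{The input energy needed to certify output regulation\\ from noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown multivariable plant in autoregressive form, with lag at most $\ell$, is driven by white Gaussian noise of known variance $\sigma^2$ and by an unmeasured exosignal of arbitrary size from a known exosystem. We ask how much input energy an experiment needs in order to deliver a linear time-invariant regulator, if the probability of delivering a wrong one must be at most $\delta$ for every plant of lag at most $\ell$. For each plant that admits a regulator, we determine this energy asymptotically, as $\delta\to0$ and then $\ell\to\infty$. If no mode of the plant or of the exosystem grows exponentially, it is $2J_0\sigma^2\log(1/\delta)$, where $J_0$ is the squared norm of the least solution of the regulator equations and does not depend on $\ell$. Otherwise it is $\ell J_1\sigma^2\log(1/\delta)$, where $J_1\sigma^2$ is the infimal input variance of a regulator. A single procedure, which knows neither the plant nor the exosignal, attains both values. No procedure does better, even if it measures the exosignal. Only input energy is charged: duration, output size and computation are not limited.
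\end{abstract}

\section{Introduction}

A regulator stabilizes a plant and drives its output to zero in spite of an exosignal, that is, a reference or disturbance produced by an autonomous exosystem. Bisoffi, Liu, Hu and De Persis \cite{BLHD} design a regulator from one input-output record. The exosignal in their record is not measured and may be arbitrarily large, or even grow exponentially. They remove it exactly, with a filter from \cite{Hu} that uses only the exosystem, and then solve a semidefinite program whose feasibility certifies regulation. Apart from the exosignal their data are exact. Their program also needs the state dimension to equal the number of outputs times the observability index.

With exact data, an arbitrarily weak input is as informative as a strong one. With noise this is no longer so, and a basic question arises: how much excitation does a certificate of regulation require? The answer is not evident. The exosignal occupies precisely the frequencies at which the plant must be inverted. The lag bound may be very generous, and then the number of unknown parameters is large. Finally, the designer may choose among regulators of all orders, adaptively and at random. We show that the cost of learning a regulator is governed by the control effort of regulation, and that it changes character when a mode crosses the unit circle.

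\subsection{Contribution}

We add white Gaussian equation noise of known variance $\sigma^2$ to the input-output model of \cite{BLHD}. Only an upper bound $\ell$ on the lag is known. A procedure experiments on the plant and may return a linear time-invariant controller. For every plant of lag at most $\ell$, including those that admit no regulator, it may return a wrong controller with probability at most $\delta$. Items (i)--(iii) below form Theorem~\ref{thm:main}. They concern any plant that admits a regulator, and the limit $\delta\to0$ followed by $\ell\to\infty$.

(i) If neither the plant nor the exosystem has an exponentially growing mode, the threshold energy is $2J_0\sigma^2\log(1/\delta)$. Here $J_0$ is the squared norm of the least solution of the regulator equations at the modes on the unit circle.

(ii) If some mode grows exponentially, the threshold energy is $\ell J_1\sigma^2\log(1/\delta)$. This is the energy that the most economical regulators spend in reacting to the noise during $\ell\log(1/\delta)$ steps of operation.

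(iii) Above the threshold, one plant-independent procedure succeeds with probability tending to one, uniformly in the exosignal. Below it, the success probability of every procedure tends to zero, even if the exosignal is measured. Thus an unknown exosignal in the data costs no energy to first order.

(iv) In case (i), if the locations of the modes on the unit circle are known, we also give a nonasymptotic energy bound that does not involve $\ell$ (Theorem~\ref{thm:free}).

The plant may be unstable, nonminimum phase and overactuated, and no relation between $\ell$ and its state dimension is imposed. These results are limits on information. We do not bound the duration of the experiment, the output during it, or the computation, and we require no convergence rate of the regulator.

\subsection{Relation with the literature}

Data-driven regulation has been studied through informativity \cite{TWC}, robust internal-model design \cite{Liu25} and predictive control \cite{LWX}. For stabilization, the restriction on the state dimension is addressed in \cite{ALM,LJS}. These works say what can be done with a given record. They do not determine the least excitation that produces a good one.

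The closest earlier work is least costly identification \cite{Bombois} and the cost of complexity \cite{Rojas,Hjal}. There one minimizes the excitation subject to a constraint on the asymptotic covariance of a prediction-error estimate. Three ideas used below come from that literature: accuracy over a frequency band has a cost proportional to the model order, accuracy at a few frequencies need not, and a good experiment imitates the intended closed loop. Our lower bounds are of a different kind, since they cover all adaptive and randomized procedures and regulators of all orders. Our upper bound assumes no preliminary model, no stabilizing controller and no bound on the exosignal. That a stable plant can be regulated from its response at the exosystem frequencies goes back to Davison \cite{Davison}; see \cite{CS} for a data-driven version. Lemma~\ref{lem:low} is a low-gain result of this type.

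Lower bounds for learning a stabilizing state feedback on particular hard families are given in \cite{Tsiamis,Zeng}. Instance-wise rates for the excess quadratic cost are given in \cite{WSJ,LTM}. In \cite{PD}, the bounded-error tolerance of experiments for state-feedback stabilization is determined up to constant factors on broad classes of plants. We know of no earlier sharp threshold for output regulation.

The pattern of a short pilot followed by a tuned test, and the change of measure in Lemma~\ref{lem:change}, come from sequential testing \cite{Chernoff,GK}. The extension to finitely many correct answers is due to \cite{DK}. Here the correct answers form a noncompact set, which we handle with normal families. Theorems on omitted values have been used for simultaneous stabilization in \cite{Blondel}.

\subsection{Outline}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:tests} gives two tests whose guarantees do not depend on the exosignal. Section~\ref{sec:energy} contains the thresholds and the procedure that attains them. Section~\ref{sec:example} evaluates them on an example. All proofs are deferred to the appendices.

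\subsection{Notation}

The open unit disc is $\D$, its boundary is $\T$, and $\T_+=\{z\in\T:\im z\ge0\}$. The variable $z$ is the unit \emph{delay}, $(zf)(t)=f(t-1)$. Hence a rational matrix is \emph{stable} if it has no pole in $\Dc$, and a point of $\D$ corresponds to an exponentially growing mode. Polynomials and rational matrices have real coefficients unless otherwise stated. A finite sequence is identified with the polynomial $\sum_tf(t)z^t$.

For a matrix, $|M|$ is the spectral norm, $|M|_F$ the Frobenius norm, and $M^\dagger$ the pseudoinverse. Integrals over $\T$ use normalized arc length. We write $\|f\|^2=\int_\T|f|_F^2$, which for a sequence is $\sum_t|f(t)|_F^2$, and $\|f\|_\infty=\max_\T|f|$. Coordinate vectors are $\mathsf e_i$. Finally,
\[
L=\log(1/\delta),\qquad \rho(k,\delta)=\sigma\big(\sqrt k+\sqrt{2\log(1/\delta)}\big).
\]
The norm of an $N(0,\sigma^2I_k)$ vector exceeds $\rho(k,\delta)$ with probability at most $\delta$ \cite[Thm.~5.6]{BLM}.

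\section{Problem formulation}\label{sec:problem}

Let $w^+=Sw$ be the exosystem and let $m_S$ be the minimal polynomial of $S$, of degree $d\ge1$. Put $\chi(z)=z^dm_S(1/z)$, and let $\cW$ be the space of $\R^p$-valued sequences $s$ with $\chi(z)s=0$. The plant is
\begin{equation}\label{eq:plant}
A(z)y=B(z)u+s+e,\qquad t\ge0,
\end{equation}
with input $u(t)\in\R^m$, output $y(t)\in\R^p$, exosignal $s\in\cW$ and noise $e$. Before time $0$ the input is zero and the outputs are arbitrary. The unknown pair $\theta=(A,B)$ belongs to the set $\Theta_\ell$ of pairs of polynomial matrices of degree at most $\ell$ with $A(0)=I$ and $B(0)=0$. We write $\ell_\theta$ for the least $\ell$ with $\theta\in\Theta_\ell$. We write $\cP_\ell$ for the space of $p\times m$ polynomial matrices of degree at most $\ell$ that vanish at $0$.

Every observable state-space plant in \cite{BLHD} with observability index at most $\ell$ obeys an equation of the form \eqref{eq:plant} with $e=0$. It is the output equation of the auxiliary system of that paper.

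\begin{assumption}\label{ass}
No eigenvalue of $S$ has modulus less than one. The vectors $e(t)$ are independent with law $N(0,\sigma^2I_p)$. The designer knows $S$, $\sigma>0$ and $\ell$.
\end{assumption}

This assumption holds throughout. Set $D=\chi A$. A \emph{controller} is a pair $(X,Y)$ of polynomial matrices of any degree with $X(0)=I_p$, implemented as
\[
\chi(z)X(z)v=y,\qquad u=-Y(z)v.
\]
It \emph{regulates} $\theta$ if $\det(DX+BY)$ has no zero in $\Dc$. The closed loop is then asymptotically stable, and $y(t)\to0$ for all $s\in\cW$ when $e=0$. This form covers all linear time-invariant regulators, by the internal model principle \cite{FW}. Indeed, write a causal controller as a coprime fraction $-Y\tilde X^{-1}$ with $\tilde X(0)=I$. It is stabilizing when $\Xi=A\tilde X+BY$ has a stable inverse. The map $\tilde X\Xi^{-1}$ from $s$ to $y$ then rejects all of $\cW$ if and only if $\chi$ divides $\tilde X$.

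Call $\theta$ \emph{regulable} if $[D\ \ B]$ has full row rank on $\Dc$. This is stabilizability together with nonresonance, and it is clearly necessary for a regulator to exist. By the Smith form, it implies that
\begin{equation}\label{eq:bezout}
DR+BQ=I
\end{equation}
has a stable solution $(R,Q)$. We call $Q$ \emph{admissible} if it is part of such a solution. A regulator gives the admissible matrix $Q=Y(DX+BY)^{-1}$, and $-Q$ is the closed-loop map from $e$ to $u$. Conversely, an admissible $Q$ gives the regulator $(hR,hQ)$, where $h$ is the least common denominator of $R$ and $Q$, with $h(0)=1$. In both cases the controller regulates another plant $(A',B')$ if and only if
\begin{equation}\label{eq:robust}
\det(\chi A'R+B'Q)\neq0\quad\text{on }\Dc .
\end{equation}
For $(A',B')=(A,B+\Delta)$ the matrix in \eqref{eq:robust} is $I+\Delta Q$.

\begin{definition}
A \emph{procedure} $\pi$ observes $y(t)$ at each time $t\ge0$ and then either chooses $u(t)$ or stops. Its decisions are measurable functions of the observations and of an independent random seed. On stopping it may return a controller. The input is zero from then on, and the \emph{energy} spent is $\|u\|^2$. The procedure is \emph{$\delta$-correct} if, for all $\theta\in\Theta_\ell$, all $s\in\cW$ and all initial outputs, the probability that it returns a controller that does not regulate $\theta$ is at most $\delta$.
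\end{definition}

A $\delta$-correct procedure may decline to answer, just as the program in \cite{BLHD} may be infeasible. Let $\mathsf P_\theta(\pi,E)$ be the probability that $\pi$ returns a controller and spends energy at most $E$. Its dependence on $s$ and on the initial outputs is left implicit.

\begin{problem}\label{prob}
For a regulable $\theta$ and small $\delta$, find the least $E$ for which a $\delta$-correct procedure can have $\mathsf P_\theta(\pi,E)$ close to one, and attain it without knowing $\theta$ or $s$.
\end{problem}

\section{Exosignal-independent tests on the data}\label{sec:tests}

Our experiments consist of stages run one after another on a single trajectory. Each stage is preceded by $\ell$ zero inputs and has its own clock, starting at $0$. Let $n=d+p\ell$ and $a=\det A$.

The first test is to \emph{listen}, with $u=0$. For a candidate $A'$ of degree at most $\ell$ with $A'(0)=I$, let $f_{A'}(t)$ be the stack of the vectors $(\chi A'y)(t-j)$, $0\le j\le2n$. Let $\Sigma$ be the known covariance of the same stack of $\chi e$. For a length $N$ and a tolerance $\eta$, define
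\[
\cA=\Big\{A':\ \Big|\frac1N\sum_{t=4n+1}^{4n+N}f_{A'}(t)f_{A'}(t)^\top-\Sigma\Big|\le\eta\Big\}.
\]
Let $\cA_\infty$ be the set of polynomial matrices $A'$ with $A'(0)=I$ and $A'^*A'=A^*A$ on $\T$.

\begin{lemma}\label{lem:listen}
\textup{(i)} The probability that $A\notin\cA$ does not depend on $\theta$, $s$ or the initial outputs. For fixed $\eta$ it tends to zero as $N\to\infty$.

\textup{(ii)} As $N\to\infty$ and $\eta\to0$, the probability that $\cA$ lies in a given neighborhood of $\cA_\infty$ tends to one, uniformly in $s$ and the initial outputs.

\textup{(iii)} The set $\cA_\infty$ is compact and its members have the degree of $A$. For $A'\in\cA_\infty$, the matrix $U=A'A^{-1}$ has no pole on $\T$ and depends continuously on $A'$ in $\|\cdot\|_\infty$. If $\theta$ is regulable and $UB$ has no pole in $\D$, then $A'=A$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:listen}.\end{proof}

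In particular, $\cA_\infty=\{A\}$ if $\theta$ is regulable and $a$ has no zero in $\D$. Then the noise alone reveals $A$, however generous $\ell$ is.

The second test uses a \emph{block} $(u,T)$, where $u\in\R[z]^m$ has degree less than $T$ and $T\ge n$. We apply the input $\gamma u$, with a gain $\gamma>0$, and compute for each candidate $\theta'=(A',B')$
\[
r(\theta')=\dist(A'y-\gamma B'u,\ \cW).
\]
All sequences are restricted here to $0\le t<T$. This is the filter of \cite{Hu,BLHD}, written as an orthogonal projection. To analyze it, let $\cH_A\supset\cW$ be the space of $\R^p$-valued sequences $h$ with $(\chi ah)(t)=0$ for $n\le t<T$. Its members are parametrized by their first $n$ values, so $\cH_A$ depends continuously on $A$. With $A^{-1}$ expanded as a power series, define the continuous function
\[
\gap_{u,T}(\theta,\theta')=\dist\big((B'-A'A^{-1}B)u,\ \cH_A\big).
\]
The \emph{pilot block} is $u_0=(z^{k_0},z^{2k_0},\dots,z^{mk_0})^\top$, $T_0=(m+1)k_0$, where $k_0=n+\ell+1$.

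\begin{lemma}\label{lem:block}
\textup{(i)} Let $e$ denote the noise in the block, set to zero before it. Then $r(\theta)\le\|e\|$ and
\[
r(\theta')\ge\gamma\gap_{u,T}(\theta,\theta')-\|A'A^{-1}e\|,
\]
with norms taken over $0\le t<T$.

\textup{(ii)} If $u$ is divisible by $g_\theta(z)=a(z)\,z^n\chi(1/z)a(1/z)$ and $T$ is large enough, then $\gap_{u,T}(\theta,\theta')=\|(B'-A'A^{-1}B)u\|$ for all $\theta'\in\Theta_\ell$, with the norm taken over $\T$.

\textup{(iii)} For the pilot block, $\Delta\mapsto\dist(\Delta u_0,\cH_A)$ is a norm on $\cP_\ell$. If $\theta$ is regulable, $A'\in\cA_\infty$ and $\gap_{u_0,T_0}(\theta,\theta')=0$, then $\theta'=\theta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:block}.\end{proof}

\section{The energy of data-driven output regulation}\label{sec:energy}

\subsection{The thresholds}

Fix a regulable $\theta$. Let $Z$ be the set of zeros of $\det D$ in $\T_+$. At $\zeta\in Z$, equation \eqref{eq:bezout} becomes the \emph{regulator equation} $D(\zeta)R+B(\zeta)Q=I$. Let the rows of $N_\zeta$ be an orthonormal basis of the left kernel of $D(\zeta)$, real if $\zeta$ is real. The regulator equation can be solved for $R$ if and only if
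\begin{equation}\label{eq:regeq}
N_\zeta B(\zeta)Q=N_\zeta .
\end{equation}
The least solution is $Q_\zeta^\star=(N_\zeta B(\zeta))^\dagger N_\zeta$. At a mode of the exosystem $D(\zeta)=0$, and $-Q^\star_\zeta=-B(\zeta)^\dagger$ maps the amplitude of the exosignal to the least input that cancels it. Define
\[
J_0=\sum_{\zeta\in Z}|Q_\zeta^\star|_F^2,\qquad
J_1=\inf\{\|Q\|^2:Q\text{ admissible}\}.
\]
Thus $\sigma^2J_1$ is the infimum of the stationary input variance over all regulators.

There is a closed formula for $J_1$. Let $\mathcal V$ be the quotient of $\R[z]^p$ by the subspace of those $f$ for which $D^{-1}f$ has no pole in $\D$. In any basis of $\mathcal V$, let $F$ represent multiplication by $z$, and let $H$ send a constant vector to its class. Put $G=\sum_iF^iHB_i$, where $B=\sum_iB_iz^i$.

\begin{lemma}\label{lem:J1}
We have $J_1=0$ if and only if $\det D$ has no zero in $\D$. Otherwise $\mathcal V$ has finite positive dimension, $F$ has all its eigenvalues in $\D$, the solution of $W=FWF^\top+GG^\top$ is positive definite, and $J_1=\tr(H^\top W^{-1}H)$.
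\end{lemma}
\begin{proof}See Appendix~\ref{app:J1}.\end{proof}

So $J_1=0$ exactly when neither the plant nor the exosystem has an exponentially growing mode. Set
\[
\cJ_\ell=\begin{cases}2J_0,&J_1=0,\\ \ell J_1,&J_1>0.\end{cases}
\]
The next theorem solves Problem~\ref{prob} as $\delta\to0$ and then $\ell\to\infty$. The procedure $\pi_{\ell,\delta}$ in it is defined in Section~\ref{sec:suff} and uses only $m$, $p$, $\chi$, $\sigma$, $\ell$ and $\delta$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, $\pi_{\ell,\delta}$ is $\delta$-correct for all $\ell\ge1$ and $\delta\in(0,1)$. For each regulable $\theta$ and each $\eps\in(0,1)$ there is $\ell_0\ge\ell_\theta$ such that the following hold for every $\ell\ge\ell_0$.

\textup{(i)} Uniformly in $s\in\cW$ and in the initial outputs,
\[
\lim_{\delta\to0}\mathsf P_\theta\big(\pi_{\ell,\delta},\ (1+\eps)\sigma^2\cJ_\ell\log(1/\delta)\big)=1 .
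\]

\textup{(ii)} There are $C,c>0$, depending only on $\theta$, $\chi$, $\ell$ and $\eps$, such that every $\delta$-correct procedure $\pi$ satisfies
\[
\mathsf P_\theta\big(\pi,\ (1-\eps)\sigma^2\cJ_\ell\log(1/\delta)\big)\le C\delta^{c}
\]
for all $s\in\cW$ and all initial outputs. This remains true if $\pi$ is told $A$, $s$ and the initial outputs.

If $J_1=0$, then \textup{(i)} holds for every $\ell\ge\ell_\theta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}, which combines the lemmas of the next two subsections.\end{proof}

\subsection{A procedure that attains the thresholds}\label{sec:suff}

We first show that a good input and a good controller exist. Without growing modes, the plant has to be known accurately only on $Z$. Elsewhere any finite bound suffices.

\begin{lemma}\label{lem:low}
Let $\theta$ be regulable with $J_1=0$. For $\zeta\in Z$, let $Q_\zeta$ solve \eqref{eq:regeq} and be real if $\zeta$ is real. Let $\cK\subset\cP_\ell$ be compact, with $|\Delta(\zeta)Q_\zeta|<1$ for all $\Delta\in\cK$ and $\zeta\in Z$. Then one controller regulates $(A,B+\Delta)$ for all $\Delta\in\cK$.
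\end{lemma}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

\begin{lemma}\label{lem:design}
Let $\theta$ be regulable and $\eps>0$. The following holds for all large $\ell$, and for all $\ell\ge\ell_\theta$ if $J_1=0$. For every nonzero scalar polynomial $g$, there are a controller and a $u\in\R[z]^m$ divisible by $g$ such that:

\textup{(i)} $\|u\|^2<(1+\eps)\cJ_\ell/2$, and $\Delta\mapsto\|\Delta u\|$ is a norm on $\cP_\ell$;

\textup{(ii)} the controller regulates every $\theta'\in\Theta_\ell$ with $A'\in\cA_\infty$ and $\|(B'-A'A^{-1}B)u\|\le1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:design}.\end{proof}

Up to a small correction, the input has the spectrum of the steady-state control if $J_1=0$. If $J_1>0$, it has the spectrum with which a nearly optimal regulator responds to the noise. It depends on $\theta$, so the procedure selects it after a cheap pilot.

A \emph{design} consists of a block $(u,T)$ and a controller. Fix an enumeration of all designs with rational coefficients. The procedure $\pi_{\ell,\delta}$ has four steps.
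\begin{enumerate}
\item Listen with $\eta=1/L$ and with $N\ge L$ so large that $A\notin\cA$ has probability at most $\delta/2$.
\item Apply the pilot block with gain $\sigma L^{1/4}$. Let $\Theta^0$ be the set of $\theta'\in\Theta_\ell$ with $A'\in\cA$ and $r(\theta')\le\sigma L^{1/8}$.
\item Call a design \emph{acceptable} if its controller regulates every $\theta'\in\Theta_\ell$ such that $A'\in\cA$ and $\gap_{u,T}(\tilde\theta,\theta')\le1$ for some $\tilde\theta\in\Theta^0$. Among the acceptable designs with index at most $L$ and $\exp(\exp T)\le L$, take the first one with least $\|u\|$. If there is none, stop without an answer.
\item Apply its block with gain $\gamma=\rho(pT,\delta/2)+\sigma L^{1/4}$. Return its controller if that controller regulates every $\theta'\in\Theta_\ell$ with $A'\in\cA$ and $r(\theta')\le\rho(pT,\delta/2)$ on this block. Otherwise stop without an answer.
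\end{enumerate}
Each decision is a semialgebraic condition on the data, and is therefore measurable.

\subsection{No procedure does better}

A finite set $\mathcal F\subset\cP_\ell$ is an \emph{obstruction at level $E$} if the following holds. For every polynomial $u$ with $\|u\|^2\le E$ and every controller, there is $\Delta\in\mathcal F$ such that $\|\Delta u\|\le1$ and the controller does not regulate $(A,B+\Delta)$. Finiteness matters, because a randomized procedure could spread its errors thinly over infinitely many plants.

\begin{lemma}\label{lem:change}
Let $\mathcal F$ be an obstruction at level $E$, and let $0<\kappa<1$. Fix $s$ and the initial outputs. Suppose that $\pi$ returns a wrong controller with probability at most $\delta$ for each plant $(A,B+\Delta)$, $\Delta\in\mathcal F$. Then
\[
\mathsf P_\theta(\pi,\,2\kappa^2\sigma^2EL)\le2\,\#\mathcal F\;\delta^{(1-\kappa)^2/4}.
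\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:change}.\end{proof}

\begin{lemma}\label{lem:obstruction}
Let $\theta$ be regulable.

\textup{(i)} If $Z\ne\emptyset$ and $\ell\ge\max(2,\ell_\theta)$, there is an obstruction at level $J_0/(1+C_Z/\ell)$ with at most $p\,\#Z$ members. The constant $C_Z$ depends only on $Z$.

\textup{(ii)} If $J_1>0$ and $\eps\in(0,1)$, then for all large $\ell$ there is an obstruction at level $(1-\eps)\ell J_1/2$ whose plants $(A,B+\Delta)$ are all regulable.
\end{lemma}
\begin{proof}See Appendix~\ref{app:obstruction}.\end{proof}

\begin{remark}
The obstruction in (i) consists of plants that admit no regulator, with $\|\Delta\|^2=O(1/\ell)$. Suppose the input has a flat spectrum, in the sense that $\|\Delta u\|^2\le K\|\Delta\|^2\|u\|^2$ on $\cP_\ell$. The proof of Lemma~\ref{lem:change} then shows that energy of order $\sigma^2\ell L/K$ is needed. When $J_1=0$, white excitation therefore wastes a factor of order at least $\ell$.
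\end{remark}

\subsection{More on the case without growing modes}

In Theorem~\ref{thm:main}(i), how small $\delta$ must be depends on $\ell$. This dependence can be removed if the modes on the unit circle have known locations, as they do for every stable plant.

\begin{theorem}\label{thm:free}
Let Assumption~\ref{ass} hold. Fix $\delta,\beta\in(0,1)$, $\eps>0$, a finite set $Z'\subset\T_+$, and matrices $\Gamma_\zeta$, $\zeta\in Z'$, that have $m$ rows and are real if $\zeta$ is real. Let $k$ be the number of points of $Z'\cup\overline{Z'}$, and put
\[
\bar\rho=\rho(pmk,\delta/3)+\rho(pmk,\beta)+\eps .
\]
For every $\ell$ there is a $\delta$-correct procedure, with a predetermined input of energy at most $\sum_{\zeta}|\Gamma_\zeta|_F^2+\eps$, that has the following property. It returns a controller with probability at least $1-\delta-\beta$, for all $s$ and all initial outputs, whenever $\theta\in\Theta_\ell$ is regulable, $J_1=0$, $Z\subset Z'$ and
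\begin{equation}\label{eq:snr}
N_\zeta B(\zeta)\Gamma_\zeta\Gamma_\zeta^*B(\zeta)^*N_\zeta^*\succ\bar\rho^2I\qquad\text{for all }\zeta\in Z.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:free}.\end{proof}

Neither the energy nor \eqref{eq:snr} involves $\ell$. The choice $\Gamma_\zeta=\alpha I$ needs only a lower bound on the singular values of $N_\zeta B(\zeta)$. The tuned choice $Z'=Z$, $\Gamma_\zeta=\alpha Q_\zeta^\star$ with $\alpha>\bar\rho$ has energy at most $\alpha^2J_0+\eps$.

The last result explains what this energy pays for. A certificate must exclude resonance. If resonance is excluded by prior knowledge, oscillating modes require no data at all.

\begin{proposition}\label{prop:random}
Suppose that all eigenvalues of $S$ are nonreal and have modulus one. Let $\cK\subset\Theta_\ell$ be a compact set of regulable plants with $A^{-1}$ stable. For every $\delta>0$ there is a random controller, depending only on $\cK$, $\chi$ and $\delta$, that regulates each $\theta\in\cK$ with probability at least $1-\delta$.
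\end{proposition}
\begin{proof}See Appendix~\ref{app:random}.\end{proof}

Growing modes behave differently. By Lemma~\ref{lem:obstruction}(ii), the lower bound with $\ell J_1$ already holds on a finite set of regulable plants.

\section{Numerical example}\label{sec:example}

Take the aircraft model $(A_0,B_0,C_0)$ of \cite[Section~5]{BLHD} and add equation noise as in \eqref{eq:plant}. Here $m=p=1$ and
\[
A(z)=(1-z)^4,\qquad B(z)=\sum_{j=0}^3c_jz^{j+1}(1-z)^{3-j},\qquad c_j=C_0(A_0-I)^jB_0,
\]
with $(c_0,\dots,c_3)\approx(0.4244,\,0.5795,\,-0.8087,\,-0.5391)$. The exosystem has $\chi=1+z^2$, so $Z=\{1,\ii\}$ and $J_1=0$. From $B(1)\approx-0.5391$ and $|B(\ii)|^2\approx2.503$ we get
\[
J_0\approx3.44+0.40=3.84 .
\]
The threshold is about $7.68\,\sigma^2L$. Nine tenths of it is due to the poles of the plant at $1$, and one tenth to the sinusoid. With $\delta=10^{-6}$, $\beta=0.05$ and the tuned input, Theorem~\ref{thm:free} needs less than $500\,\sigma^2$, for every $\ell\ge4$.

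Now replace the exosystem by $S=1.1$. Then $F=1/1.1$, $H=1$ and $G=B(1/1.1)\approx-0.4192$, so $J_1=(1-F^2)/G^2\approx0.99$. The threshold becomes about $0.99\,\ell\sigma^2L$.

\appendix

\section{Proof of Lemma~\ref{lem:listen}}\label{app:listen}

(i) While listening, $\chi Ay=\chi e$. So $f_A$ is a fixed moving average of the noise, and the law of large numbers applies.

(ii) Put $\Psi'=\chi A'\adj A$, which has degree at most $n$. Multiplying $Ay=s+e$ by $\Psi'$ gives
\[
a\chi A'y=\Psi'e\qquad\text{for }t\ge n .
\]
Consider the empirical autocovariances of this signal at lags $0,\dots,n$. Since $\deg a\le n$, they are a fixed linear function of the empirical covariance of $f_{A'}$. For $A'\in\cA$ they are therefore within $C\eta$ of the autocovariances of the process $a\chi e$. They are also within $\nu_N\|\Psi'\|^2$ of the autocovariances of the process $\Psi'e$, simultaneously for all $A'$. Here $\nu_N$ is a constant times the largest error in the empirical covariances of $e(t),\dots,e(t-2n)$. It depends only on the noise and tends to zero in probability. Both processes are moving averages of order at most $n$, so
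\[
\big\|\Psi'\Psi'^*-|a\chi|^2I\big\|_\infty\le C'(\eta+\nu_N\|\Psi'\|^2)\qquad\text{for all }A'\in\cA .
\]
The constants do not depend on $s$ or the initial outputs. Integrating the trace bounds $\|\Psi'\|$ once $\nu_N$ is small. The map $A'\mapsto\Psi'$ is linear and injective, so $A'$ is bounded too. As $\eta,\nu_N\to0$, every limit point satisfies $\Psi'\Psi'^*=|a\chi|^2I$. Thus $A'A^{-1}$ is unitary almost everywhere on $\T$, which means $A'\in\cA_\infty$.

(iii) If $A'$ has degree $k$, the highest coefficient of $A'(1/z)^\top A'(z)$ is that of $z^k$ and equals $A'_k$. So all members of $\cA_\infty$ have the degree of $A$. They also have the norm of $A$, and the set is closed. The rational matrix $U$ is bounded on $\T$, so it has no pole there. The map $A'\mapsto U$ is linear on the finite-dimensional span of $\cA_\infty$, and hence continuous.

If $UB$ has no pole in $\D$, then by \eqref{eq:bezout} neither has $U=\chi A'R+UBQ$. Now $U(0)=I$ and $\|U\|^2=p$. By Parseval's identity $U=I$.

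\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

(i) The first bound holds because $Ay-\gamma Bu=s+e$. Write $y=\gamma A^{-1}Bu+A^{-1}e+y_f$, where the first two terms vanish before the block. Then $Ay_f=s$ in the block. For $t\ge n$ we get $\chi aA'y_f=A'(\adj A)\chi s=0$, so $A'y_f\in\cH_A$. The second bound follows from $\cW\subset\cH_A$ and the triangle inequality.

(ii) The polynomial $c^\#(z)=z^n\chi(1/z)a(1/z)$ has degree exactly $n$. For $v\in\R^p$ and $0\le k<T-n$, the inner product of $z^kc^\#v$ with a sequence $h$ is $v^\top(\chi ah)(k+n)$. Hence all multiples of $c^\#$ of degree less than $T$ are orthogonal to $\cH_A$. If $ac^\#$ divides $u$, then $(B'-A'A^{-1}B)u$ is a polynomial multiple of $c^\#$, of degree bounded independently of $\theta'$. Take $T$ larger than this bound.

(iii) Suppose $(B'-A'A^{-1}B)u_0\in\cH_A$. Its first $n$ values vanish, so it vanishes on the whole block. Multiplying by $a$ gives $Mu_0=0$ modulo $z^{T_0}$, where $M=aB'-A'(\adj A)B$. The degree of $M$ is at most $(p+1)\ell<k_0$. Its columns therefore occupy disjoint windows of $Mu_0$ inside the block, and $M=0$. Thus $B'=A'A^{-1}B$. The case $A'=A$ proves the first claim, and Lemma~\ref{lem:listen}(iii) proves the second.

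\section{Proof of Lemma~\ref{lem:J1}}\label{app:J1}

Modes on the unit circle are handled with the following polynomials.

\begin{claim}\label{claim:peak}
Let $b$ be a scalar polynomial with $b(0)=1$ whose zero set $Z_b$ lies in $\T$. There are polynomials $\phi_j$ such that $b$ divides $1-\phi_j$, $\max_{\Dc}\dist(\phi_j,[0,1])\to0$, and $\phi_j\to0$ uniformly on compact subsets of $\Dc\setminus Z_b$.
\end{claim}
\begin{proof}
Write $b=\prod_{i=1}^k(1-z/\zeta_i)$ and put $g_j=\prod_i\big((1-z/\zeta_i)/2\big)^{1/j}$, with principal roots. This function is holomorphic in $\D$, is continuous on $\Dc$, has real Taylor coefficients and vanishes on $Z_b$. Also $|g_j|\le1$, $|\arg g_j|\le k\pi/(2j)$, and $g_j\to1$ uniformly on compact subsets of $\Dc\setminus Z_b$.

For $r<1$ we have $|b(z)/b(rz)|\le2^k$ on $\Dc$. Hence $g_j(z)b(z)/b(rz)\to g_j(z)$ uniformly as $r\to1$. Approximating $g_j(z)/b(rz)$ uniformly by a polynomial $h$, we obtain $|bh-g_j|\le1/j$ on $\Dc$. Take $\phi_j=1-bh$.
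\end{proof}

Let $b$ and $b_<$ be the factors of $\det D$ that contain its zeros on $\T$ and in $\D$, with multiplicities. Then $b_<D^{-1}$ has no pole in $\D$. So $\mathcal V$ has finite dimension and $b_<(F)=0$. Moreover $\mathcal V=0$ if and only if $b_<$ is constant. In that case $F,G,H,W$ are void and the traces below are zero.

For $f=\sum_kf_kz^k$ holomorphic in $\D$ with real coefficients, put $\Lambda f=\sum_kF^kHf_k$. If $f$ is a polynomial, this is its class in $\mathcal V$. In general $f$ is a polynomial plus $b_<$ times a holomorphic function, and $\Lambda$ annihilates the second term. Hence $D^{-1}f$ is holomorphic in $\D$ if and only if $\Lambda f=0$. Applied to the columns of $I-BQ$, this shows that $D^{-1}(I-BQ)$ is holomorphic in $\D$ if and only if
\begin{equation}\label{eq:interp}
\sum_kF^kGQ_k=H .
\end{equation}
An admissible $Q^0$ exists and satisfies \eqref{eq:interp}. The pair $(F,H)$ is controllable by construction. So $(F,G)$ is controllable and $W\succ0$. By least squares,
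\begin{equation}\label{eq:ls}
\sum_kF^kGV_k=M\quad\Longrightarrow\quad\|V\|^2\ge\tr(M^\top W^{-1}M).
\end{equation}
Thus $J_1\ge\tr(H^\top W^{-1}H)$, which is positive if $\mathcal V\ne0$.

The stable matrix $Q^1=G^\top(I-zF^\top)^{-1}W^{-1}H$ satisfies \eqref{eq:interp} and attains equality in \eqref{eq:ls}. With $\phi_j$ from Claim~\ref{claim:peak}, put $Q=\phi_jQ^0+(1-\phi_j)Q^1$. Then
\[
D^{-1}(I-BQ)=\phi_jD^{-1}(I-BQ^0)+(1-\phi_j)D^{-1}(I-BQ^1)
\]
is stable, because the factor $1-\phi_j$ cancels the poles on $\T$. So $Q$ is admissible. Since $\|\phi_j\|\to0$, we have $\|Q\|\to\|Q^1\|$, which completes the proof.

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}

For each $\zeta\in Z$ choose $R_\zeta$ with $D(\zeta)R_\zeta+B(\zeta)Q_\zeta=I$, real if $\zeta$ is real. Let $\tilde R,\tilde Q$ be polynomials that take these values on $Z$. Then $M=I-D\tilde R-B\tilde Q$ vanishes on $Z$. For any stable solution $(R,Q)$ of \eqref{eq:bezout}, the pair $R^0=\tilde R+RM$, $Q^0=\tilde Q+QM$ is another one, and $Q^0(\zeta)=Q_\zeta$.

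Take $\phi_j$ as in Appendix~\ref{app:J1}. As $\det D$ has no zero in $\D$, the matrix
\[
D^{-1}(I-\phi_jBQ^0)=(1-\phi_j)D^{-1}+\phi_jR^0
\]
is stable. So $\phi_jQ^0$ is admissible. By Claim~\ref{claim:peak} and compactness,
\[
\limsup_{j\to\infty}\ \max_{\Delta\in\cK}\|\phi_j\Delta Q^0\|_\infty\le\max_{\Delta\in\cK,\ \zeta\in Z}|\Delta(\zeta)Q_\zeta|<1 .
\]
For large $j$, the maximum principle gives \eqref{eq:robust} for all $\Delta\in\cK$.

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

We first show that divisibility by $g$ costs no energy.

\begin{claim}\label{claim:probe}
Let $\mathcal S$ be a finite-dimensional space of continuous $p\times m$ matrix functions on $\T$ with real Fourier coefficients. Let $P$ be a stable matrix with $m$ rows. Let finitely many matrices $\Gamma_\zeta$ with $m$ rows be given, with $\zeta\in\T_+$ and $\Gamma_\zeta$ real if $\zeta$ is real. For every $\eta>0$ and every nonzero scalar polynomial $g$, there is $u\in\R[z]^m$ divisible by $g$ such that $\|u\|^2\le\|P\|^2+\sum_\zeta|\Gamma_\zeta|_F^2+\eta$ and
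\[
\Big|\,\|\Delta u\|^2-\|\Delta P\|^2-\sum_\zeta|\Delta(\zeta)\Gamma_\zeta|_F^2\Big|\le\eta\|\Delta\|^2\qquad\text{for all }\Delta\in\mathcal S.
\]
\end{claim}
\begin{proof}
Let $\Delta$ range over all continuous matrix functions with $m$ columns and real Fourier coefficients. Let $\mathcal C$ be the closure, under pointwise convergence, of the functionals $\Delta\mapsto\|\Delta u\|^2$ with $u$ a polynomial divisible by $g$.

The set $\mathcal C$ is closed under addition, since $\|\Delta(u+z^ku')\|^2\to\|\Delta u\|^2+\|\Delta u'\|^2$ by the Riemann--Lebesgue lemma. It contains $\Delta\mapsto\|\Delta v\|^2$ for every square integrable $v$ with real Fourier coefficients. Indeed, products of $g$ with trigonometric polynomials are dense among such $v$, and a factor $z^k$ does not change the functional. Finally it contains $\Delta\mapsto|\Delta(\zeta)q|^2$ for each column $q$ of $\Gamma_\zeta$. To see this, take
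\[
v=\sqrt{c/k}\,\sum_{t=0}^{k-1}\operatorname{Re}(q\zeta^{-t})z^t,
\]
with $c=1$ for real $\zeta$ and $c=2$ otherwise, and apply Fej\'er's theorem as $k\to\infty$.

So the desired functional lies in $\mathcal C$. Approximate it at $\Delta=I$, at a basis of $\mathcal S$, and at the pairwise sums of the basis elements.
\end{proof}

\emph{The case $J_1=0$.} Here $\cA_\infty=\{A\}$. Choose $\alpha>1$ and $\nu>0$ with $\alpha^2J_0+m\nu^2<(1+\eps)J_0$. Apply the claim with $\mathcal S=\cP_\ell$, $P=\nu I$, $\Gamma_\zeta=\alpha Q_\zeta^\star$ and small $\eta$. Then $\|u\|^2<(1+\eps)J_0$ and
\[
\|\Delta u\|^2\ge\tfrac12\nu^2\|\Delta\|^2+\alpha^2\sum_{\zeta\in Z}|\Delta(\zeta)Q_\zeta^\star|_F^2 .
\]
Lemma~\ref{lem:low} applies to $\cK=\{\Delta:\|\Delta u\|\le1\}$.

\emph{The case $J_1>0$.} The polynomial $h=\frac2k\sum_{j<k}z^{2j}$ has $h(\pm1)=2$, and $\|h\|\to0$ as $k\to\infty$. We can therefore fix an admissible $Q$, an integer $k$, and numbers $\alpha>1$, $\nu>0$, all independent of $\ell$, with
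\[
\alpha^2\big(\|Q\|^2+\|hQ\|^2+m\nu^2\big)<(1+\eps)J_1 .
\]
Fix also $\beta>0$ such that $|h(z)|^2\ge2$ for $z\in\T$ with $|\im z|\le\beta$.

Let $\mathcal S$ be spanned by the functions $\Delta=B'-UB$, where $B'\in\cP_\ell$, $A'\in\cA_\infty$ and $U=A'A^{-1}$. It contains $\cP_\ell$. Apply the claim with $P=\alpha\sqrt{\ell/2}\,[\,Q\ \ hQ\ \ \nu I\,]$, no $\Gamma_\zeta$, and small $\eta$. This gives (i). It also shows that $\|\Delta u\|\le1$ implies
\begin{equation}\label{eq:small}
\|\Delta Q\|^2\le\frac{2}{\alpha^2\ell},\qquad\|h\Delta Q\|^2\le\frac{2}{\alpha^2\ell},\qquad\|\Delta\|^2\le\frac4{\nu^2\ell}.
\end{equation}
We show that the controller given by $Q$ regulates every $\theta'$ satisfying \eqref{eq:small} when $\ell$ is large. The estimates are uniform in such $\theta'$ and do not involve $g$.

The part of $UB$ with negative Fourier indices has norm at most $\|\Delta\|$, which tends to zero as $\ell\to\infty$. By Lemma~\ref{lem:listen}(iii), this part is a continuous function on the compact set $\cA_\infty$ and vanishes only at $A'=A$. Hence $\|U-I\|_\infty\to0$.

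Next let $V$ be $\Delta Q$ or $h\Delta Q$. The matrices $UB$ form a bounded subset of a fixed finite-dimensional space of rational matrices without poles on $\T$. Their Fourier coefficients thus decay geometrically, uniformly. The polynomials $B'$ have degree at most $\ell$ and bounded norm. It follows that the norms of the coefficients $V_j$ with $j\notin[-\sqrt\ell,\ell+\sqrt\ell]$ have sum $o(1)$. There remain $N=\ell+O(\sqrt\ell)$ consecutive indices. For sums over these and $z\in\T$,
\[
\Big|\sum_jV_jz^j\Big|_F^2\le\frac12\Big(N+\Big|\sum_jz^{2j}\Big|\Big)\|V\|^2,\qquad
\Big|\sum_jz^{2j}\Big|\le\min\Big(N,\frac1{|\im z|}\Big).
\]
For the first inequality, note that the entries are real. With $z=\exp(\ii\omega)$, the modulus of an entry of the sum equals $\sum_jv_j\cos(j\omega-\varphi)$ for some $\varphi$, and the Cauchy--Schwarz inequality applies.

Use $V=\Delta Q$ where $|\im z|\ge\beta$, and $V=h\Delta Q$ elsewhere. By \eqref{eq:small}, $\|\Delta Q\|_\infty\le1/\alpha+o(1)$. On $\T$ we have
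\[
\chi A'R+B'Q=U(DR+BQ)+\Delta Q=U+\Delta Q .
\]
For large $\ell$ this is at distance less than one from $I$. The left side is stable, so the same bound holds on $\Dc$. This gives \eqref{eq:robust}.

\section{Proof of Lemma~\ref{lem:change}}\label{app:change}

Let $\tau$ be the stopping time. Under $(A,B+\Delta)$, the conditional mean of $y(t)$ given the past is shifted by $(\Delta u)(t)$. The likelihood ratio with respect to $\theta$ is therefore $\exp(M_t-V_t/2)$, where
\[
M_t=\sigma^{-2}\sum_{j\le t}e(j)^\top(\Delta u)(j),\qquad V_t=\sigma^{-2}\sum_{j\le t}|(\Delta u)(j)|^2 .
\]
Let $\Omega_\Delta$ be the event that $\pi$ returns a controller that does not regulate $(A,B+\Delta)$ and that $V_\tau\le2\kappa^2L$. Apply the definition of an obstruction to $u/(\kappa\sigma\sqrt{2L})$. It shows that the event in the lemma is covered by the events $\Omega_\Delta$, $\Delta\in\mathcal F$.

Under $(A,B+\Delta)$, the event $\Omega_\Delta$ has probability at most $\delta$. So the part of it where $M_\tau-V_\tau/2\ge-\kappa L$ has probability at most $\delta^{1-\kappa}$ under $\theta$. On the remaining part, $-M_\tau>\kappa(1-\kappa)L$. Put $\lambda=(1-\kappa)/(2\kappa)$. Under $\theta$, the process $\exp(-\lambda M_t-\lambda^2V_t/2)$ is a positive martingale with mean one. On this part it exceeds $\exp((1-\kappa)^2L/4)$ at time $\tau$. By the maximal inequality, that has probability at most $\delta^{(1-\kappa)^2/4}$. Add the two bounds and sum over $\mathcal F$.

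\section{Proof of Lemma~\ref{lem:obstruction}}\label{app:obstruction}

We need perturbations concentrated at one frequency. For $\xi\in\T$, define the complex polynomials
\[
\psi_\xi(z)=\frac1{\ell-1}\sum_{j=1}^{\ell-1}(z/\xi)^j,\qquad
k_\xi(z)=\begin{cases}\psi_\xi(z)\,\dfrac{z-\bar\xi}{\xi-\bar\xi},&\xi\ne\pm1,\\[6pt] \psi_\xi(z)/2,&\xi=\pm1,\end{cases}
\]
and put $w_\xi=|k_\xi|+|k_{\bar\xi}|$. For a complex $p\times m$ matrix $M$, real if $\xi$ is real,
\[
\Delta_{\xi,M}=Mk_\xi+\overline Mk_{\bar\xi}
\]
belongs to $\cP_\ell$ and takes the value $M$ at $\xi$.

On $\T$ we have $|\psi_\xi|\le1$ and $|z-\xi||\psi_\xi(z)|\le2/(\ell-1)$. For nonreal $\xi$ this gives $|k_\xi|\le|\psi_\xi|+1/((\ell-1)|\im\xi|)$. Each $z$ is at distance at least $|\im\xi|$ from one of $\xi,\bar\xi$. Hence
\begin{equation}\label{eq:w}
w_\xi\le\max(|\psi_\xi|,|\psi_{\bar\xi}|)+\frac4{(\ell-1)|\im\xi|}\qquad\text{on }\T .
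\end{equation}
For real $\xi$, $w_\xi=|\psi_\xi|$.

\emph{Proof of (i).} For $\zeta\in Z$, take a singular value decomposition $N_\zeta B(\zeta)=\sum_i\mu_{\zeta i}x_{\zeta i}v_{\zeta i}^*$, real if $\zeta$ is real. Then $J_0=\sum_{\zeta,i}\mu_{\zeta i}^{-2}$. Let $\Delta_{\zeta i}=\Delta_{\zeta,M}$ with $M=-\mu_{\zeta i}N_\zeta^*x_{\zeta i}v_{\zeta i}^*$. The row $x_{\zeta i}^*N_\zeta$ annihilates both $D(\zeta)$ and $(B+\Delta_{\zeta i})(\zeta)$. So no controller regulates $(A,B+\Delta_{\zeta i})$.

At each point of $\T$,
\[
\mu_{\zeta i}^{-1}|\Delta_{\zeta i}u|\le|k_\zeta|\,|v_{\zeta i}^*u|+|k_{\bar\zeta}|\,|v_{\zeta i}^\top u| .
\]
By the inequalities of Minkowski and Bessel, the sum over $i$ of the squares is at most $w_\zeta^2|u|^2$. A point of $\T$ is at a distance bounded below from all but at most one point of $Z\cup\overline Z$. So \eqref{eq:w} gives $\sum_\zeta w_\zeta^2\le1+C_Z/\ell$. Integrating,
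\[
J_0\min_{\zeta,i}\|\Delta_{\zeta i}u\|^2\le\sum_{\zeta,i}\mu_{\zeta i}^{-2}\|\Delta_{\zeta i}u\|^2\le(1+C_Z/\ell)\|u\|^2 .
\]
Thus the $\Delta_{\zeta i}$ form the required obstruction.

\emph{Proof of (ii).} We use two classical theorems \cite{Conway}. By Montel's theorem, a sequence of holomorphic functions on $\D$ that omit two fixed values and are bounded at $0$ has a locally uniformly convergent subsequence. By Hurwitz's theorem, a locally uniform limit of zero-free holomorphic functions on $\D$ is zero-free or identically zero.

Fix $\ell\ge\max(2,\ell_\theta)$ and $E$. Suppose that there is no obstruction at level $E$ made of regulable plants. We derive a lower bound on $E$.

\emph{Step 1: a limit of regulators.} The plant $(A,B+\Delta)$ fails to be regulable only if a rank drops at one of finitely many points. This confines $\Delta$ to an algebraic subset of $\cP_\ell$ that does not contain $0$. Let $\Delta_1=0,\Delta_2,\dots$ list the perturbations with rational coefficients outside this subset. They are dense in $\cP_\ell$.

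For each $j$, the set $\{\Delta_1,\dots,\Delta_j\}$ is not an obstruction. So there are $u_j$ with $\|u_j\|^2\le E$ and an admissible $Q^j$ such that $\det(I+\Delta_iQ^j)$ has no zero in $\Dc$ whenever $i\le j$ and $\|\Delta_iu_j\|\le1$. Along a subsequence, $\|\Delta u_j\|$ converges to a seminorm $q(\Delta)$ on $\cP_\ell$.

For a small rational $c>0$, the perturbations $\Delta=\pm cz\,\mathsf e_k\mathsf e_i^\top$ are in the list and satisfy $\|\Delta u_j\|\le1$. Hence, for large $j$, each entry of $czQ^j$ omits the values $\pm1$ in $\D$. It also vanishes at $0$. By Montel's theorem we may assume $Q^j\to Q$ locally uniformly in $\D$. The limit has real Taylor coefficients. It satisfies \eqref{eq:interp}, because the spectral radius of $F$ is less than one. Apply Hurwitz's theorem, first in $j$ and then to the dense set of perturbations. Since the determinants equal $1$ at $z=0$, we get
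\begin{equation}\label{eq:limit}
\det(I+\Delta Q)\ne0\ \text{ in }\D\qquad\text{for all }\Delta\in\cP_\ell\text{ with }q(\Delta)<1 .
\end{equation}

\emph{Step 2: a pointwise bound.} Let $0<r<1$ and let $\xi\in\T$ be nonreal. Suppose the $i$th row $v^*$ of $Q(r\xi)$ is nonzero. Put $M=-v\mathsf e_i^\top/|v|^2$ and $\Delta(z)=\Delta_{\xi,M}(z/r)$. Then $\det(I+\Delta Q)$ vanishes at $r\xi$, so $q(\Delta)\ge1$ by \eqref{eq:limit}. This implies
\[
|v|^2\le\liminf_j\int_\T w_\xi(z/r)^2\,|\mathsf e_i^\top u_j(z)|^2\,dz .
\]
Summing over the rows,
\begin{equation}\label{eq:point}
|Q(r\xi)|_F^2\le\liminf_j\int_\T w_\xi(z/r)^2\,|u_j(z)|^2\,dz .
\end{equation}

\emph{Step 3: integration.} The bound \eqref{eq:w} degenerates at $\xi=\pm1$, so we use the weight
\[
f(z)=\frac{(1+\nu)(1-z^2)}{2(1-\nu z^2)},\qquad0<\nu<1 .
\]
On $\T$ it satisfies $|f(\xi)|\le1$ and $|f(\xi)|\le2|\im\xi|/(1-\nu)$. Multiply \eqref{eq:point} by $|f(\xi)|^2$, integrate, and use Fatou's lemma:
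\[
\|f\,Q(r\,\cdot)\|^2\le E\,\sup_{z\in\T}\int_\T|f(\xi)|^2w_\xi(z/r)^2\,d\xi .
\]
The polynomials $f(\xi)k_\xi$ and $f(\xi)k_{\bar\xi}$ have coefficients bounded uniformly in $\xi$. So the supremum converges, as $r\to1$, to its value at $r=1$. We bound that value with \eqref{eq:w}, Minkowski's inequality and $\int_\T|\psi_\xi(z)|^2d\xi=1/(\ell-1)$.

On the other side, $V=f\,Q(r\,\cdot)$ satisfies $\sum_kF^kGV_k=f(F)\sum_kr^kF^kGQ_k$, which tends to $f(F)H$. By \eqref{eq:ls},
\[
\tr\big(H^\top f(F)^\top W^{-1}f(F)H\big)\le E\Big(\sqrt{\frac2{\ell-1}}+\frac8{(\ell-1)(1-\nu)}\Big)^2 .
\]
The left side does not depend on $\ell$ and tends to $J_1$ as $\nu\to1$. Fix $\nu$ so that it exceeds $(1-\eps)J_1$. For $E=(1-\eps)\ell J_1/2$, the right side tends to $(1-\eps)J_1$ as $\ell\to\infty$. The inequality therefore fails for all large $\ell$, and the obstruction exists.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

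\emph{Correctness.} A wrong controller is returned only if $A\notin\cA$, or if $r(\theta)>\rho(pT,\delta/2)$ in step~4. The first event has probability at most $\delta/2$. Given the past, the noise in the last block has law $N(0,\sigma^2I_{pT})$. By Lemma~\ref{lem:block}(i), the second event also has probability at most $\delta/2$.

\emph{Proof of (i).} Take $\ell$ as in Lemma~\ref{lem:design} and apply that lemma with $g=g_\theta$. By Lemma~\ref{lem:block}(ii), we obtain a design with three properties. First, $\|u\|^2<(1+\eps)\cJ_\ell/2$. Second, $\Delta\mapsto\dist(\Delta u,\cH_A)$ is a norm on $\cP_\ell$. Third, its controller regulates every $\theta'$ with $A'\in\cA_\infty$ and $\gap_{u,T}(\theta,\theta')\le1$.

These properties survive small perturbations. Let designs with inputs $u_j$ converge to this design, with $T$ and the degrees fixed. Let $\tilde\theta_j\to\theta$, and let $\theta'_j$ satisfy $\dist(A'_j,\cA_\infty)\to0$ and $\gap_{u_j,T}(\tilde\theta_j,\theta_j')\le1$. By the second property and continuity, the $B'_j$ are bounded. By the third, every limit point of the $\theta_j'$ is regulated by the limit controller. Regulation is an open condition on plant and controller jointly, so the $j$th controller regulates $\theta'_j$ for large $j$.

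Consequently, there are a design with rational coefficients and neighborhoods of $\theta$ and $\cA_\infty$ with the following property. The design has energy $E_*<(1+\eps)\cJ_\ell/2$, and it is acceptable whenever $\Theta^0$ and $\cA$ lie in these neighborhoods. For small $\delta$ it also meets the restrictions on index and length in step~3.

Each statement in the rest of this proof of (i) holds with probability tending to one as $\delta\to0$, uniformly in $s$ and the initial outputs. By Lemma~\ref{lem:listen}, $\cA$ contains $A$ and lies in any prescribed bounded neighborhood of $\cA_\infty$. There is then a constant $K>1$, independent of $\delta$, such that $\|A'A^{-1}e\|\le K^T\|e\|$ on every block of length $T$, for all $A'\in\cA$.

In the pilot block, $K^{T_0}\|e\|\le\sigma L^{1/8}$. By Lemma~\ref{lem:block}(i), $\theta\in\Theta^0$, and every $\theta'\in\Theta^0$ has $\gap_{u_0,T_0}(\theta,\theta')\le2L^{-1/8}$. By Lemma~\ref{lem:block}(iii) and compactness, $\Theta^0$ lies in any prescribed neighborhood of $\theta$. So step~3 selects an acceptable design with $\|u\|^2\le E_*$.

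In the last block $T\le\log\log L$. Hence $K^T\le L^{1/8}$ for large $L$, and $\|e\|\le\sigma L^{1/8}$ by Markov's inequality. By Lemma~\ref{lem:block}(i) and the choice of $\gamma$, every $\theta'$ examined in step~4 has $\gap_{u,T}(\theta,\theta')\le1$. The design is acceptable and $\theta\in\Theta^0$, so its controller regulates all these $\theta'$ and is returned. The energy spent is at most
\[
m\sigma^2\sqrt L+\gamma^2E_*=(2+o(1))\,\sigma^2E_*L ,
\]
which is less than $(1+\eps)\sigma^2\cJ_\ell L$ for small $\delta$.

\emph{Proof of (ii).} If $J_1=0$, then $Z\neq\emptyset$ because $d\ge1$. In either case Lemma~\ref{lem:obstruction} gives, for all large $\ell$, an obstruction at level $(1-\eps/2)\cJ_\ell/2$. Apply Lemma~\ref{lem:change} with $\kappa^2=(1-\eps)/(1-\eps/2)$. All plants compared there share $A$, $s$ and the initial outputs, so these may be disclosed to the procedure.

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

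The procedure applies two blocks and then listens.

The first block is the pilot block, with a gain $\gamma_0$ such that $m\gamma_0^2=\eps/2$. A candidate passes the first test if $r(\theta')\le\rho(pT_0,\delta/3)$. By Lemma~\ref{lem:block}(iii), $\Delta\mapsto\dist(\Delta u_0,\cW)$ is a norm on $\cP_\ell$. So there is a number $K$, independent of $\theta$, such that $\|\Delta\|\le K$ whenever both $\theta$ and $(A,B+\Delta)$ pass.

For the second block, take $u$ from Claim~\ref{claim:probe} with $\mathcal S=\cP_{\max(\ell,k)}$, $P=0$, the given $\Gamma_\zeta$, $g=m_S$, and a value $\eta\le\eps/2$ fixed below. Use gain one and a length greater than $\deg u+\max(\ell,k)$. Let $\Pi$ be the orthogonal projection onto $\{\Delta u:\Delta\in\cP_k\}$. This space has dimension at most $pmk$. It is orthogonal to $\cW$, by the argument for Lemma~\ref{lem:block}(ii) with $\chi$ in place of $\chi a$. A candidate passes the second test if
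\[
\|\Pi(A'y-B'u)\|\le\rho(pmk,\delta/3).
\]
At $(A,B+\Delta)$, the left side equals $\|\Pi e-\Pi\Delta u\|$.

Given $\Delta\in\cP_\ell$, there is a unique $\Delta^0\in\cP_k$ that agrees with it on $Z'$. Then $\|\Delta u\|\le\|\Pi\Delta u\|+\|(\Delta-\Delta^0)u\|$, and the last term is at most $\sqrt\eta\,\|\Delta-\Delta^0\|$. We can therefore fix $\eta$, independently of $\theta$, so that
\begin{equation}\label{eq:proj}
|\Delta(\zeta)\Gamma_\zeta|\le\|\Pi\Delta u\|+\eps\qquad\text{for }\zeta\in Z'\text{ and }\|\Delta\|\le K .
\end{equation}

Now listen in periods $j=1,2,\dots$. Period $j$ has tolerance $1/j$, and a length of at least $j$ for which its set $\cA_j$ misses $A$ with probability at most $2^{-j}\delta/3$. After period $j$, examine the first $j$ controllers with rational coefficients. Return the first one, if any, that regulates every $\theta'$ that passes both tests and has $A'\in\cA_j$. The true plant is ever excluded with probability at most $\delta$, so the procedure is $\delta$-correct. The energy bound holds by construction.

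Let $\theta$ be as in the statement. With probability at least $1-\delta/3-\beta$, it passes the first test and $\|\Pi e\|\le\rho(pmk,\beta)$. On this event, \eqref{eq:proj} shows that each $(A,B+\Delta)$ that passes both tests has $\Delta$ in the compact set
\[
\cK=\{\Delta\in\cP_\ell:\ \|\Delta\|\le K,\ |\Delta(\zeta)\Gamma_\zeta|\le\bar\rho\text{ for }\zeta\in Z\}.
\]
The matrices $Q_\zeta=\Gamma_\zeta(N_\zeta B(\zeta)\Gamma_\zeta)^\dagger N_\zeta$ solve \eqref{eq:regeq}. By \eqref{eq:snr}, $|\Delta(\zeta)Q_\zeta|<1$ on $\cK$. Lemma~\ref{lem:low} gives a common regulator. By openness, some controller with rational coefficients regulates a neighborhood of $\{A\}\times(B+\cK)$.

For the recorded data, the two tests define a closed set on which $B'$ is bounded when $A'$ is. So every candidate that passes lies in that neighborhood once $A'$ is close enough to $A$. Since $\cA_\infty=\{A\}$, Lemma~\ref{lem:listen}(ii) shows that $\sup_{A'\in\cA_j}\|A'-A\|\to0$ almost surely along a subsequence. A controller is therefore returned almost surely on the event above.

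\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

Let $K(z)=K_0+K_1z$, where the $m\times p$ matrices $K_0,K_1$ have independent standard normal entries. Take $\phi_j$ from Claim~\ref{claim:peak} with $b=\chi$. For large $j$, define a random controller by
\[
\chi X=\frac{1-\phi_j}{1-\phi_j(0)}\,I,\qquad Y=\frac{\phi_j}{1-\phi_j(0)}\,K .
\]
It regulates $\theta\in\cK$ if and only if $(1-\phi_j)I+\phi_jA^{-1}BK$ is invertible on $\Dc$. Suppose that, for every large $j$, it fails with probability greater than $\delta$ at some $\theta_j\in\cK$. Pass to a subsequence with $\theta_j\to\theta\in\cK$.

At a zero $\zeta$ of $\chi$, the matrix $K(\zeta)$ has a density on $\mathbb C^{m\times p}$, because $\zeta$ is not real. The matrix $(A^{-1}B)(\zeta)$ has full row rank. So, almost surely, none of the matrices $(A^{-1}BK)(\zeta)$ has a real eigenvalue. Fix such a $K$.

If the controller failed at $\theta_j$ for infinitely many $j$, we could find points $z_j\to z$ in $\Dc$ with $\phi_j(z_j)\to t\in[0,1]$ and
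\[
\det\big((1-t)I+t(A^{-1}BK)(z)\big)=0 .
\]
Then $t>0$. By Claim~\ref{claim:peak}, $z$ is a zero of $\chi$, and $(A^{-1}BK)(z)$ has a real eigenvalue. This was excluded. So the indicator of failure tends to zero almost surely, and its probability tends to zero. This contradicts the choice of $\theta_j$.

\end{document}
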